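# Order Dependence and Exact Efficiency in One-pass Function-on-Function Regression: One Run versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-pass estimate depends on the order in which the sample is streamed. We ask how large this dependence is for averaged stochastic gradient descent (SGD) in function-on-function regression, and whether it can be removed. We assume a kurtosis bound and a power-law spectrum. For the usual fixed-step average, the order accounts for an explicit positive fraction of the asymptotic variance. For a single run with arbitrary deterministic nonnegative step sizes and real averaging weights, the order can be negligible only if the leading stochastic term is close to a multiple of that of ridge regression. Consequently, no such run attains Pinsker's bound for prediction over a source ellipsoid with exponent $r\ge1/2$. If the steps are bounded and the predictor eigenvalues decay with exponent $\alpha$, the best run loses a factor of exact order $r^{1/\alpha}$. In contrast, a signed combination of two runs on the same stream, with oracle tuning, attains the bound and has asymptotically negligible order dependence.

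## 1 Introduction

Function-on-function regression describes the effect of one random curve on another through a bivariate slope surface. With stored data, the surface can be estimated by penalized least squares in a tensor-product reproducing kernel Hilbert space (RKHS) (Sun et al., 2018). For streaming data, Jiang, Liu and Sang (2026) proposed an averaged SGD estimator with an online bootstrap, extending the scalar-response method of Xie et al. (2026). Their electrocardiogram records have no natural order, so they form the stream by a random permutation and report its seed. How different would the estimate be with another seed?

In parametric models, the difference is asymptotically negligible, because averaged SGD is first-order equivalent to a symmetric statistic (Polyak and Juditsky, 1992). In nonparametric models, early observations receive larger weights than late ones, as noted by Liu, Shang and Yang (2023). Any resulting variation between orders is wasted, since averaging over all orders would remove it without changing the bias. The question is therefore also one about efficiency.

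Existing nonparametric theory mainly concerns rates. Uniform averaging is rate optimal up to a saturation level (Dieuleveut and Bach, 2016), and tail averaging removes the saturation (Mücke, Neu and Rosasco, 2019). Neu and Rosasco (2018) showed that geometric averaging reproduces population ridge regression in expectation. Wu et al. (2026) compared the risks of ridge regression, gradient descent and SGD up to constant factors, and Li et al. (2026) optimized learning-rate schedules under power-law conditions. For stored data, exact minimax constants go back to Pinsker (1980); see Meister (2011) for functional linear regression. Smoothing splines are known to miss the optimal linear constant (Carter, Eagleson and Silverman, 1992). This does not settle the matter for SGD, because signed averaging weights can approximate the bias of the optimal estimator arbitrarily well. We know of no lower bound at the level of constants that covers all step sizes and all weights.

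We make three contributions, under a kurtosis bound and a power-law spectral condition, for deterministic step sizes and weights.

First, we compute the fraction of the variance of the fixed-step average that is due to the order. We then prove a finite-sample inequality for every single run: a small order variance forces the leading stochastic term to be close to a multiple of that of ridge regression.

Second, we show that no single run attains Pinsker's bound. With bounded steps, the loss of the best run is unbounded in the smoothness exponent, and we determine its exact order.

Third, we show that two suitably tuned runs on the same stream attain the bound and have negligible order variance. Two is therefore the smallest number of runs with which the bound can be reached.

Section 2 introduces the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are given in the Supplementary Material. The paper is theoretical and reports no numerical experiments.

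## 2 Methodology

### 2.1 Model and problem setup

Let $D_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. pairs of centered, square-integrable random elements of $L^2[0,1]$ satisfying
$$Y_i(t)=\int_0^1X_i(s)\beta_0(t,s)\,ds+\varepsilon_i(t).$$
The error $\varepsilon_i$ is independent of $X_i$, and $0<\sigma^2=\mathbb E\|\varepsilon_i\|_{L^2}^2<\infty$. The surface $\beta_0$ belongs to $\mathcal H=\mathcal H_{\mathcal T}\otimes\mathcal H_{\mathcal S}$, whose factors are Sobolev RKHSs with kernels $K_{\mathcal T}$ and $K_{\mathcal S}$. Following Jiang et al. (2026), put
$$\eta_i=\int X_i(s)K_{\mathcal S}(s,\cdot)\,ds,\qquad \Psi_{i,t}=K_{\mathcal T}(t,\cdot)\eta_i,$$
$$C_i=\int\Psi_{i,t}\otimes\Psi_{i,t}\,dt,\qquad R_i=\int Y_i(t)\Psi_{i,t}\,dt.$$
Write $\Sigma=\mathbb EC_i$, $\xi_i=R_i-C_i\beta_0$ and $\bar\xi=n^{-1}\sum_i\xi_i$.

Let $(\mu_a,e_a)$ be the Mercer eigenpairs of $K_{\mathcal T}$, and let $(\theta_b,\psi_b)$ be the nonzero eigenpairs of $\Gamma_\eta=\mathbb E(\eta_i\otimes\eta_i)$. The nonzero eigenpairs of $\Sigma$ are
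$$\nu_{ab}=\mu_a\theta_b,\qquad \phi_{ab}=\mu_a^{1/2}e_a\psi_b.$$
Set $\varepsilon_{ia}=\int\varepsilon_ie_a$ and $\sigma_a^2=\mathbb E\varepsilon_{ia}^2$. When a single index $j=(a,b)$ is used, $\sigma_j$ means $\sigma_a$.

Errors are measured by
$$\|\beta\|_q^2=\int_0^1q\{\beta(t,\cdot)\}^2\,dt,$$
where $q$ is a continuous Hilbert seminorm on $\mathcal H_{\mathcal S}$. Examples are the $L^2$ error of the surface and the $L^2$ error of a section $\beta(\cdot,s_0)$. The choice $q(u)^2=\langle u,\Gamma_\eta u\rangle$ gives the excess prediction risk $\|\beta\|_\Sigma^2=\langle\beta,\Sigma\beta\rangle_{\mathcal H}$.

The $e_a$ are orthonormal and the scores $\langle\eta_i,\psi_b\rangle$ are uncorrelated. Hence, for every bounded function $g$,
$$\mathbb E\|g(\Sigma)\xi_1\|_q^2=\int g^2\,d\mathfrak m=:\|g\|_{\mathfrak m}^2,\qquad \mathfrak m=\sum_{a,b}\sigma_a^2\mu_a^2\theta_b\,q(\psi_b)^2\,\delta_{\nu_{ab}}.\tag{1}$$
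This identity requires no alignment between $K_{\mathcal T}$ and the error covariance.

### 2.2 Single runs and their order variance

A *single run* is an estimator
$$\check\beta_n=\sum_{i=1}^nw_i\widehat\beta_i,\qquad \widehat\beta_i=\widehat\beta_{i-1}-\gamma_i(C_i\widehat\beta_{i-1}-R_i),\qquad \widehat\beta_0=0.\tag{2}$$
The steps $\gamma_i\ge0$ and weights $w_i\in\mathbb R$ are deterministic. They may depend on $n$, on the law of $(X,\varepsilon)$ and on the parameter class. This covers last iterates, tail averages and geometric averages. The estimator of Jiang et al. (2026) has equal steps and $w_i=1/n$.

For any estimator $\check\beta_n$, let $\check\beta_n^{\rm sym}$ be its average over all $n!$ orders of the sample. Its *order variance* is
$$O_n=\mathbb E\|\check\beta_n-\check\beta_n^{\rm sym}\|_q^2.$$
Thus $2O_n$ is the mean squared distance between two fits to the same sample under independent random permutations.

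For a single run, define
$$g_i(x)=n\gamma_i\sum_{k=i}^nw_k\prod_{l=i+1}^k(1-\gamma_lx),\qquad \bar g=\frac1n\sum_{i=1}^ng_i,\qquad \rho(x)=1-x\bar g(x).$$
Put $\Delta_i=\widehat\beta_i-\beta_0$ and $\zeta_i=(\Sigma-C_i)\Delta_{i-1}$. Unrolling (2) gives
$$\check\beta_n-\beta_0=-\rho(\Sigma)\beta_0+L_n+Z_n,\qquad L_n=\frac1n\sum_ig_i(\Sigma)\xi_i,\quad Z_n=\frac1n\sum_ig_i(\Sigma)\zeta_i.\tag{3}$$
The variance of the leading term $L_n$ is
$$v_n^2=\frac1{n^2}\sum_i\|g_i\|_{\mathfrak m}^2=\frac1n\|\bar g\|_{\mathfrak m}^2+O_n^L,\qquad O_n^L=\frac1{n^2}\sum_i\|g_i-\bar g\|_{\mathfrak m}^2.\tag{4}$$

### 2.3 A two-run estimator

When two runs take the same step on the same observation, the response cancels from their difference. We use this cancellation to apply a chosen function of $\Sigma$ to an average of gradients.

Fix $\lambda>0$ and a polynomial $Q(y)=\sum_{l=1}^Jc_ly^l$ with $Q(1)=1$. For large $n$, put
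$$m=\lfloor n/\log n\rfloor,\quad N=n-(J+1)m,\quad \delta=\frac{\log n}{m},\quad T=\frac{\log n}{\sqrt\lambda},\quad \gamma=\frac1{\lambda m}.$$

**Algorithm 1 (Two-run functional SGD).** Run the recursion (2) twice on the same stream, obtaining $\widehat\beta_i^{(1)}$ and $\widehat\beta_i^{(2)}$.

1. For $i\le m$, both runs use the step $T\delta(1-\delta)^{i-1}$.
2. For the next $N$ observations, the first run uses the step $N^{-2}$ and the second uses the step $0$.
3. For the last $Jm$ observations, both runs use the step $\gamma$.

With $d_i=N(\widehat\beta_i^{(1)}-\widehat\beta_i^{(2)})$, output
$$\beta_n^\dagger=\widehat\beta_m^{(1)}+\gamma\sum_{l=1}^Jc_l\sum_{k=0}^{lm-1}d_{m+N+k}.\tag{5}$$

The output is the sum of two single runs. It can be accumulated online, so only three surfaces are stored, whatever the degree of $Q$.

The ingredients have precedents. Step 1 uses geometric step decay (Ge et al., 2019). Step 2 averages gradients at a pilot estimate, as in the single-pass method of Frostig et al. (2015). Step 3 samples a Neumann series, as in Agarwal, Bullins and Hazan (2017).

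## 3 Asymptotic properties

### 3.1 Order dependence of a single run

**Assumption 1.** There is $\kappa<\infty$ such that $\mathbb E\langle\eta_1,u\rangle^4\le\kappa\langle u,\Gamma_\eta u\rangle^2$ for all $u\in\mathcal H_{\mathcal S}$.

**Assumption 2.** For some $c_0>0$ and $0<p<2$,
$$F(x):=\sum_{\theta_b\le x}\theta_b\,q(\psi_b)^2\sim c_0x^{2-p}\qquad\text{as }x\downarrow0.$$

**Remark 1.** Assumption 1 is Assumption 4 of Jiang et al. (2026). Under Assumption 2, the leading variance at regularization level $\lambda$ has order $n^{-1}\lambda^{-p}$. The assumption concerns only the predictor direction, and does not require a power law for the products $\nu_{ab}$.

**Theorem 3.1 (Order share of the fixed-step average).** *Suppose Assumptions 1 and 2 hold. Let $w_i=1/n$ and $\gamma_i=\gamma$, where $\gamma\to0$ and $n\gamma\to\infty$. For every $\beta_0\in\mathcal H$, we have $\mathbb E\|\check\beta_n-\mathbb E\check\beta_n\|_q^2\sim v_n^2$ and*
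$$\frac{O_n}{v_n^2}\longrightarrow\frac{(2-p)2^p-2}{(2+p)(2-2^p)}>0.$$
*At $p=1$, the limit is $(1-\log2)/(3\log2)$.*

**Remark 2.** The limit does not depend on the step size, the surface or the error covariance. Suppose, for example, that $\theta_b\sim cb^{-6}$ and $q(\psi_b)^2\sim c'b^{-4}$. These orders arise for $L^2$ loss when a second-order Sobolev kernel is aligned with a predictor covariance having eigenvalues $b^{-2}$. Then $p=1/2$ and the limit is about $0.083$. In root mean square, two seeds give estimates about $0.41$ standard errors apart, even as $n\to\infty$.

We next consider arbitrary steps and weights. Call $f(x)=c/(1+\tau x)$, with $c\in\mathbb R$ and $\tau\ge0$, a *ridge filter*. For $c=\tau=1/\lambda$, the statistic $f(\Sigma)\bar\xi=(\Sigma+\lambda)^{-1}\bar\xi$ is the linearized noise term of ridge regression.

**Theorem 3.2 (Rigidity).** *Suppose Assumption 1 holds. For any $n$ and any single run, put*
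$$W_i=\sum_{k=i}^nw_k,\qquad f_i(x)=\frac{n\gamma_iW_i}{1+(n-i)\gamma_ix}.$$
*Then*
$$\frac1{n^2}\sum_{i=1}^n\|\bar g-f_i\|_{\mathfrak m}^2\le5\,O_n^L\le5\,O_n.\tag{6}$$
*In particular, some ridge filter $f$ satisfies $\mathbb E\|L_n-f(\Sigma)\bar\xi\|_q^2\le6\,O_n$.*

**Corollary 3.3 (Necessary form of the steps and weights).** *Suppose Assumptions 1 and 2 hold, and consider single runs with $\rho(\nu_j)\to0$ for each $j$. If $O_n/v_n^2\to0$, there are $\lambda_n\to0$ and $b_n\ne0$ such that*
$$\gamma_i=\frac{1+o(1)}{\lambda_n(n-i)},\qquad W_i=\{1+o(1)\}\,b_n\Big(1-\frac in\Big),$$
*uniformly outside a set of $o(n)$ indices. Consequently, $\liminf O_n/v_n^2>0$ if the steps are nonincreasing in $i$, and $\limsup O_n/v_n^2>0$ if they do not depend on $n$.*

**Remark 3.** Theorem 3.2 needs no spectral or stability condition. The condition on $\rho$ in Corollary 3.3 only says that the bias vanishes in each eigendirection. Measured in accumulated step size, the weights forced by the corollary decay exponentially. This is the weighting that Neu and Rosasco (2018) associate with ridge regression.

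### 3.2 Exact minimax risk with one run and with two

From now on the loss is the excess prediction risk.

**Assumption 3.** For some $c>0$ and $\alpha>1$, $\theta_b\sim cb^{-\alpha}$.

This implies Assumption 2 with $p=1/\alpha$. For $r\ge1/2$ and $M>0$, define
$$\Theta=\Big\{\beta=\sum_j\beta_j\phi_j:\ \sum_j\nu_j^{1-2r}\beta_j^2\le M^2\Big\}.$$
The case $r=1/2$ is a ball of identifiable surfaces in $\mathcal H$, and uniform averaging saturates at $r=1$. Let $\lambda_n$ solve
$$\frac1n\sum_j\sigma_j^2\nu_j^{-2r}\{(\nu_j/\lambda_n)^r-1\}_+=M^2,$$
and define Pinsker's bound by
$$P_n=\frac1n\sum_j\sigma_j^2\{1-(\lambda_n/\nu_j)^r\}_+.$$
The following proposition is a standard adaptation of Pinsker's lower bound. We include it to justify this benchmark.

**Proposition 3.4.** *Suppose Assumptions 1 and 3 hold and the $\varepsilon_{1a}$, $a\ge1$, are independent and Gaussian. Then every sequence of estimators, whether one-pass or not, has worst-case risk over $\Theta$ at least $\{1+o(1)\}P_n$.*

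The next two theorems require neither Gaussian errors nor independent coordinates. Let $\mathcal R_n(\bar\gamma)$ be the infimum of $\sup_{\beta_0\in\Theta}\mathbb E\|\check\beta_n-\beta_0\|_\Sigma^2$ over single runs with $\max_i\gamma_i\le\bar\gamma$.

**Theorem 3.5 (The price of a single run).** *Suppose Assumptions 1 and 3 hold, and fix $r\ge1/2$ and $M>0$.*

*(a) With no upper bound on the steps, $\liminf_n\mathcal R_n(\infty)/P_n>1$.*

*(b) There are positive constants $c_\alpha$ and $c_\alpha'$, depending only on $\alpha$, such that for every fixed $0<\bar\gamma<\infty$,*
$$c_\alpha\,r^{1/\alpha}\le\liminf_n\frac{\mathcal R_n(\bar\gamma)}{P_n}\le\limsup_n\frac{\mathcal R_n(\bar\gamma)}{P_n}\le c_\alpha'\,r^{1/\alpha}.$$

*(c) If $r>1$, every sequence of single runs with worst-case risk $\mathcal O(P_n)$ has $\liminf_nO_n/v_n^2>0$ at every $\beta_0$.*

**Theorem 3.6 (Two runs suffice).** *Suppose Assumptions 1 and 3 hold, and fix $r\ge1/2$ and $M>0$. For each $\epsilon>0$, there is a polynomial $Q$, depending only on $(\epsilon,\alpha,r)$, such that Algorithm 1 with $\lambda=\lambda_n$ satisfies*
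$$\limsup_n\frac{1}{P_n}\sup_{\beta_0\in\Theta}\mathbb E\|\beta_n^\dagger-\beta_0\|_\Sigma^2\le1+\epsilon,\qquad \sup_{\beta_0\in\Theta}O_n=o(P_n).$$
*Its largest step tends to zero. For a suitable slowly changing sequence $Q=Q_n$, the same conclusions hold with $\epsilon=0$.*

**Remark 4.** Part (a) of Theorem 3.5 reflects a conflict. An efficient run must have negligible order variance, which forces a ridge filter, and no ridge filter is efficient. Part (c) shows that a single run can overcome saturation only by depending on the order at first order. The upper bound in (b) is attained by tail averaging. Hence no choice of bounded steps and real weights improves the worst-case risk of tuned tail averaging by more than a factor depending on $\alpha$. A second run improves it by a factor of order $r^{1/\alpha}$.

## 4 Conclusion

Under the stated moment and spectral conditions, the order of the stream is a first-order source of variation for the fixed-step average. A single deterministic run can make this variation negligible only by imitating ridge regression, and it cannot attain Pinsker's bound. Two runs on the same stream achieve both goals.

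Several questions remain. We have determined the order of the single-run loss in $r$, but not its exact value. The lower bounds do not cover data-dependent steps, momentum or explicit penalties. Finally, the two-run estimator uses $n$, $\lambda_n$ and large signed weights. We have not studied its data-driven tuning or its finite-sample behavior.

## Supplementary Material

The symbol $\lesssim$ hides constants independent of $n$, $i$ and $\lambda$. Unsubscripted norms are those of $\mathcal H$. Bounds on functions of $\Sigma$ are understood on $[0,\|\Sigma\|]$.

### S.1 Preliminary lemmas

Put $R^2=\kappa\operatorname{tr}\Sigma$.

**Lemma S.1.** *Under Assumption 1, the following hold for bounded $g$ and fixed $\beta\in\mathcal H$.*

*(a) $\mathbb E\|g(\Sigma)\xi_1\|^2\le\sigma^2\operatorname{tr}\{g^2(\Sigma)\Sigma\}$ and $\mathbb E\|g(\Sigma)C_1\beta\|^2\le\kappa\operatorname{tr}\{g^2(\Sigma)\Sigma\}\|\beta\|_\Sigma^2$.*

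*(b) If $\gamma_iR^2\le1$ for $i\le k$, then*
$$\mathbb E\|\Delta_k\|^2+\sum_{i\le k}\gamma_i\mathbb E\|\Delta_{i-1}\|_\Sigma^2\le\|\Delta_0\|^2+\sigma^2R^2\sum_{i\le k}\gamma_i^2.$$

*(c) If Assumption 2 also holds and $|g(x)|\le(\lambda+x)^{-1}$, then $\|g\|_{\mathfrak m}^2\lesssim\lambda^{-p}$ and $\mathbb E\|g(\Sigma)C_1\beta\|_q^2\lesssim\lambda^{-p}\|\beta\|_\Sigma^2$.*

*The bounds remain valid with $C_1-\Sigma$ in place of $C_1$.*

*Proof.* Let $\Phi_a=\mu_ae_a\eta_1$. Parseval's identity gives $C_1=\sum_a\Phi_a\otimes\Phi_a$ and $\xi_1=\sum_a\varepsilon_{1a}\Phi_a$. The vectors $g(\Sigma)\Phi_a$ are orthogonal for both $\|\cdot\|$ and $\|\cdot\|_q$. This gives the first bound in (a).

For either of these seminorms, denoted $\|\cdot\|_*$, the quantity $\|g(\Sigma)\Phi_a\|_*^2$ is a sum of squared linear functionals of $\eta_1$. By Assumption 1 and the Cauchy–Schwarz inequality,
$$\mathbb E\|g(\Sigma)C_1\beta\|_*^2=\sum_a\mathbb E\big\{\langle\Phi_a,\beta\rangle^2\|g(\Sigma)\Phi_a\|_*^2\big\}\le\kappa\|\beta\|_\Sigma^2\,\sup_a\mathbb E\|g(\Sigma)\Phi_a\|_*^2.$$
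This completes (a).

For (c), write $\mathbb E\|g(\Sigma)\Phi_a\|_q^2=\int g^2d\mathfrak m_a$, where $\mathfrak m=\sum_a\sigma_a^2\mathfrak m_a$ and
$$\mathfrak m_a(0,x]=\mu_a^2F(x/\mu_a)\lesssim\mu_a^px^{2-p}\qquad\text{uniformly in }a\text{ and }x>0.\tag{7}$$
Integration by parts gives $\int(\lambda+x)^{-2}d\mathfrak m_a\lesssim\lambda^{-p}$, which proves (c).

For (b), expand the square of $\Delta_i=\Delta_{i-1}-\gamma_iC_i\Delta_{i-1}+\gamma_i\xi_i$, apply (a) with $g=1$, and sum over $i$. Finally, centering can only decrease a second moment. ∎

Let $c_{\mathfrak m}=(2-p)c_0\sum_a\sigma_a^2\mu_a^p$, and define
$$\mathfrak m^\lambda(B)=\frac{\mathfrak m(\lambda B)}{c_{\mathfrak m}\lambda^{2-p}},\qquad I(f)=\int_0^\infty f(x)^2x^{1-p}\,dx.$$
The *rescaling* of $g$ is $f(x)=\lambda g(\lambda x)$. It satisfies $\|g\|_{\mathfrak m}^2=c_{\mathfrak m}\lambda^{-p}\int f^2d\mathfrak m^\lambda$.

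**Lemma S.2.** *Suppose Assumption 2 holds and $\lambda=\lambda_n\to0$. On every compact subinterval of $(0,\infty)$, the measure $\mathfrak m^\lambda$ converges weakly to $x^{1-p}dx$. Moreover:*

*(a) If $h_n\to h$ locally uniformly on $(0,\infty)$, $h$ is continuous, and $|h_n(x)|\lesssim(1+x)^{-1}$ on the support of $\mathfrak m^\lambda$, then $\int h_n^2d\mathfrak m^\lambda\to I(h)$.*

*(b) Let $h_n$ be ridge filters with $\int h_n^2d\mathfrak m^\lambda$ bounded. A subsequence converges locally uniformly on $(0,\infty)$ to a function*
$$h(x)=\frac c{1-u+ux},\qquad u\in[0,1],\qquad I(h)<\infty.$$
*If also $\int(h_n-f)^2d\mathfrak m^\lambda\to0$ for a continuous $f$, then $h=f$.*

*Proof.* By (7) and dominated convergence, $\mathfrak m^\lambda(0,x]\to x^{2-p}/(2-p)$, and $\mathfrak m^\lambda(0,x]\lesssim x^{2-p}$ uniformly. This gives the weak convergence. In (a), the contribution from outside $[1/B,B]$ is $\lesssim B^{p-2}+B^{-p}$, so (a) follows.

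In (b), write $h_n(x)=c_n/(1-u_n+u_nx)$ with $u_n\in[0,1]$. Integration over $[1,2]$ shows that $c_n$ is bounded. Extract a convergent subsequence of $(c_n,u_n)$, and pass to the limit on compact intervals. ∎

**Lemma S.3.** *Under Assumption 1, every single run satisfies*
$$\mathbb E\|\check\beta_n-\beta_0\|_q^2=\|\rho(\Sigma)\beta_0\|_q^2+v_n^2+\mathbb E\|Z_n\|_q^2,\qquad O_n^L\le O_n\le O_n^L+\mathbb E\|Z_n\|_q^2.$$

*Proof.* Both $(\xi_i)$ and $(\zeta_i)$ are martingale differences. Also, $\varepsilon_i$ is centered and independent of $(D_1,\dots,D_{i-1},X_i)$. Hence all $2n$ vectors are mutually uncorrelated, and (3) gives the identity.

It follows that $Z_n$ is orthogonal to every statistic of the form $\sum_ih_i(\Sigma)\xi_i$. This family is invariant under permutations of the sample, so $Z_n^{\rm sym}$ is also orthogonal to it. Since $L_n^{\rm sym}=\bar g(\Sigma)\bar\xi$, we obtain
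$$O_n=O_n^L+\mathbb E\|Z_n-Z_n^{\rm sym}\|_q^2.$$
Symmetrization is an orthogonal projection, so the last term is at most $\mathbb E\|Z_n\|_q^2$. ∎

### S.2 Proofs for Section 3.1

*Proof of Theorem 3.1.* Put $\lambda=(n\gamma)^{-1}$. For large $n$,
$$0\le g_i(x)=\frac{1-(1-\gamma x)^{n+1-i}}x\le\frac2{\lambda+x}.$$
Lemma S.1(b) and (c) give
$$\mathbb E\|Z_n\|_q^2\lesssim n^{-2}\lambda^{-p}\sum_i\mathbb E\|\Delta_{i-1}\|_\Sigma^2\lesssim n^{-1}\lambda^{-p}(\lambda\|\beta_0\|^2+\gamma)=o(n^{-1}\lambda^{-p}).\tag{8}$$
Let $h_u(x)=(1-e^{-ux})/x$. By Lemma S.2(a),
$$nv_n^2\sim c_{\mathfrak m}\lambda^{-p}\int_0^1I(h_u)\,du,\qquad \|\bar g\|_{\mathfrak m}^2\sim c_{\mathfrak m}\lambda^{-p}\,I\Big(\int_0^1h_u\,du\Big).$$
For $0<p<1$,
$$\int_0^\infty h_uh_v\,x^{1-p}dx=\frac{\Gamma(1-p)}p\{u^p+v^p-(u+v)^p\}.$$
By analytic continuation, this holds for $0<p<2$, with a removable singularity at $p=1$. Integrating in $u$ and $v$ yields
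$$\frac{\|\bar g\|_{\mathfrak m}^2}{nv_n^2}\longrightarrow\frac{2p+6-2^{p+2}}{(p+2)(2-2^p)}.$$
The limit is below one by strict convexity. Equations (4) and (8) and Lemma S.3 complete the proof. ∎

*Proof of Theorem 3.2.* For $k>i$, telescoping gives
$$\sum_{j=i+1}^k\gamma_jx\prod_{l=j+1}^k(1-\gamma_lx)=1-\prod_{l=i+1}^k(1-\gamma_lx).$$
Multiplying by $w_k$ and summing over $k$, we obtain
$$g_i(x)=n\gamma_iW_i-\gamma_ix\sum_{j>i}g_j(x).\tag{9}$$
Put $h_i=g_i-\bar g$, $\tau_i=(n-i)\gamma_i$ and $H_i=(n-i)^{-1}\sum_{j>i}h_j$, with $H_n=0$. Then (9) becomes
$$f_i(x)-\bar g(x)=\frac{h_i(x)+\tau_ix\,H_i(x)}{1+\tau_ix}.$$
For each $x\ge0$, the right side is a convex combination of $h_i(x)$ and $H_i(x)$. Therefore
$$\|f_i-\bar g\|_{\mathfrak m}^2\le\|h_i\|_{\mathfrak m}^2+\|H_i\|_{\mathfrak m}^2.$$
Hardy's inequality states that $\sum_k(k^{-1}\sum_{l\le k}y_l)^2\le4\sum_ky_k^2$. Applied to $\|h_n\|_{\mathfrak m},\|h_{n-1}\|_{\mathfrak m},\dots$, it gives $\sum_i\|H_i\|_{\mathfrak m}^2\le4\sum_i\|h_i\|_{\mathfrak m}^2$. Together with Lemma S.3, this proves (6).

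Let $f$ be the $f_i$ closest to $\bar g$. Then
$$n^{-1}\|\bar g-f\|_{\mathfrak m}^2\le5\,O_n^L,\tag{10}$$
and $\mathbb E\|L_n-f(\Sigma)\bar\xi\|_q^2=O_n^L+n^{-1}\|\bar g-f\|_{\mathfrak m}^2\le6\,O_n$. ∎

*Proof of Corollary 3.3.* Let $f(x)=c_n/(1+\tau_nx)$ be the $f_i$ closest to $\bar g$. By (4) and (6),
$$\|\bar g-f\|_{\mathfrak m}=o(\|f\|_{\mathfrak m}),\qquad \frac1n\sum_i\|f_i-f\|_{\mathfrak m}^2=o(\|f\|_{\mathfrak m}^2).$$
Since $\bar g(\nu_j)\to1/\nu_j$ and $\int x^{-2}d\mathfrak m=\infty$, Fatou's lemma gives $\|\bar g\|_{\mathfrak m}\to\infty$. Thus $f(\nu)/\|f\|_{\mathfrak m}\to0$ at any fixed atom $\nu$ of $\mathfrak m$. This forces $\tau_n\to\infty$. Set $\lambda_n=1/\tau_n$.

By Markov's inequality, $\|f_i-f\|_{\mathfrak m}=o(\|f\|_{\mathfrak m})$ uniformly outside a set of $o(n)$ indices. Along any sequence of the remaining indices, Lemma S.2(b) gives $f_i(\lambda_nx)/c_n\to(1+x)^{-1}$ for all $x>0$. Taking reciprocals yields
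$$n\gamma_iW_i/c_n\to1,\qquad \lambda_n(n-i)\gamma_i\to1.$$
This is the asserted form, with $b_n=c_n\lambda_n$.

The argument also applies along subsequences. Comparing an index below $n/4$ with one above $3n/4$ excludes nonincreasing steps. If the steps do not depend on $n$, apply the conclusion at $n$ and at $2n$. Then $(2n-i)/(n-i)$ would be asymptotically constant over all but $o(n)$ indices $i<n$, which is false. ∎

### S.3 Proofs of Proposition 3.4 and Theorem 3.5

Here $\mathfrak m=\sum_j\sigma_j^2\nu_j^2\delta_{\nu_j}$. Write $\lambda=\lambda_n$, which tends to zero, and $A_n=c_{\mathfrak m}n^{-1}\lambda^{-p}$. Lemma S.2(a), applied to the definitions of $P_n$ and $\lambda_n$, gives
$$\frac{P_n}{A_n}\to\frac r{p(p+r)},\qquad \frac{M^2\lambda^{2r}}{P_n}\to\frac p{p+2r}.\tag{11}$$
In particular, $\lambda\asymp n^{-1/(2r+p)}$, so both $\lambda$ and $(n\lambda)^{-1}$ tend to zero polynomially.

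Define
$$g^*(x)=x^{-1}\{1-(\lambda/x)^r\}_+,\qquad \omega_j^2=n^{-1}\sigma_j^2\{(\nu_j/\lambda)^r-1\}_+.$$
The rescaling of $g^*$ is $f^*(x)=x^{-1}(1-x^{-r})_+$, and $\sum_j\omega_j^2\nu_j^{-2r}=M^2$. Put
$$\Lambda_n(g)=M^2\sup_j\nu_j^{2r}\{1-\nu_jg(\nu_j)\}^2+n^{-1}\|g\|_{\mathfrak m}^2.$$
Direct substitution gives $\Lambda_n(g^*)=P_n$. Completing the square in each coordinate gives
$$\Lambda_n(g)\ge\sum_j\Big[\omega_j^2\{1-\nu_jg(\nu_j)\}^2+\frac{\sigma_j^2}n\nu_j^2g(\nu_j)^2\Big]\ge P_n+\frac1n\|g-g^*\|_{\mathfrak m}^2.\tag{12}$$
By Lemma S.3, the worst-case risk of a single run is at least
$$M^2\sup_j\nu_j^{2r}\rho(\nu_j)^2+v_n^2=\Lambda_n(\bar g)+O_n^L.\tag{13}$$

*Proof of Proposition 3.4.* We follow the van Trees approach of Belitser and Levit (1995). Fix $\epsilon>0$. By approximating the standard normal density, choose a smooth, compactly supported density with second moment below one and Fisher information at most $1+\epsilon$. Let $U_j$ be i.i.d. with this density, and use the prior $\vartheta_j:=\nu_j^{1/2}\beta_j=\omega_jU_j$.

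When $\omega_j>0$, the sample has Fisher information $n/\sigma_j^2$ for $\vartheta_j$. The van Trees inequality bounds the Bayes mean squared error below by the reciprocal of the sum of the sample and prior informations. The Bayes risk is therefore at least
$$\sum_{\omega_j>0}\{n/\sigma_j^2+(1+\epsilon)/\omega_j^2\}^{-1}\ge P_n/(1+\epsilon).$$
We have $\max_j\omega_j^2\nu_j^{-2r}\le\sigma^2/(n\lambda^{2r})\lesssim\lambda^p$. By Hoeffding's inequality, the prior mass outside $\Theta$ is at most $\exp(-c\lambda^{-p})=o(P_n)$. We may project the estimator onto a fixed $\|\cdot\|_\Sigma$-ball containing $\Theta$, so that its loss is uniformly bounded on the support of the prior. Letting $\epsilon\downarrow0$ proves the claim. ∎

*Proof of Theorem 3.5(a).* By (10), (12) and (13), the worst-case risk is at least
$$P_n+\frac1n\|\bar g-g^*\|_{\mathfrak m}^2+\frac1{5n}\|\bar g-f\|_{\mathfrak m}^2\ \ge\ P_n+\frac1{6n}\|g^*-f\|_{\mathfrak m}^2$$
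for some ridge filter $f$. Suppose the last term were $o(P_n)$ along a subsequence. Lemma S.2(b) would then give $f^*(x)=c/(1-u+ux)$. This is impossible, because $f^*$ vanishes on $(0,1]$ and is positive on $(1,\infty)$. ∎

*Proof of Theorem 3.5(c).* By (11) and (13), a worst-case risk of $\mathcal O(P_n)$ implies that, for some constant $B$,
$$v_n^2\lesssim A_n,\qquad |\rho(\nu_j)|\le B(\lambda/\nu_j)^r\quad\text{for all }j.\tag{14}$$
Suppose $O_n/v_n^2\to0$ along a subsequence. By (10), $\|\bar g-f\|_{\mathfrak m}^2=o(\lambda^{-p})$ for suitable ridge filters $f$. By Lemma S.2(b), their rescalings have a subsequential limit $h(x)=c/(1-u+ux)$ with $I(h)<\infty$.

Passing to the limit in (14) on compact intervals gives $|1-xh(x)|\le Bx^{-r}$ for all $x>0$. Since $r>1$,
$$\frac{1-u+(u-c)x}{1-u+ux}=o(x^{-1})\qquad\text{as }x\to\infty.$$
This forces $c=u=1$. Then $h(x)=1/x$ and $I(h)=\infty$, a contradiction. ∎

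*Proof of Theorem 3.5(b), lower bound.* We show that a variance bound controls $\rho$ in the complex plane, which limits how fast $\rho$ can decay.

*Step 1: normalization.* It suffices to consider subsequences with worst-case risk $\mathcal O(P_n)$, so (14) holds. Then $\bar g(\nu_j)\ge1/(2\nu_j)$ whenever $\nu_j\ge(2B)^{1/r}\lambda$, and hence $v_n^2\asymp A_n$. Define $\ell$ by $v_n^2=c_{\mathfrak m}n^{-1}\ell^{-p}$. Passing to a further subsequence, assume that $\ell/\lambda\to\chi\in(0,\infty)$. Put
$$S(x)=\ell\Big\{\frac1n\sum_ig_i(\ell x)^2\Big\}^{1/2},\qquad\text{so that}\qquad\int S^2d\mathfrak m^\ell=1.$$
Since $\int_{e^{-5}}^1x^{-1-p}dx\ge5>4$, for large $n$ there is $x_n\in[e^{-5},1]$ with $x_nS(x_n)\le1/2$. In particular, $|\rho(\ell x_n)-1|\le1/2$.

*Step 2: a complex bound.* Let $\Pi_k(z)=\prod_{l\le k}(1-\gamma_lz)$. We have $\rho(z)=1-\sum_kw_k\{1-\Pi_k(z)\}$. Telescoping $\Pi_k(x)-\Pi_k(z)$ gives the identity
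$$\rho(x)-\rho(z)=\frac{z-x}n\sum_{i=1}^n\Pi_{i-1}(z)\,g_i(x).\tag{15}$$
Suppose $|1-\bar\gamma\ell z|\le1$. By convexity, $|\Pi_i(\ell z)|\le1$ for all $i$. Since $\operatorname{Re}z\ge0$, (15) yields
$$|\rho(\ell z)|\le\frac32+\frac{|z-x_n|}{2x_n}\le2\Big|1+\frac z{x_n}\Big|.$$
These discs exhaust the right half-plane. By Montel's theorem, along a subsequence $x_n\to x_*$ and $\rho(\ell z)\to\rho_\infty(z)$ locally uniformly there. The analytic function
$$h(z)=\frac{\rho_\infty(z)}{2(1+z/x_*)}$$
satisfies $|h|\le1$ and $|h(x_*)|\ge1/8$.

*Step 3: a limit on the decay.* The map $z\mapsto3r\sin z$ sends the strip $0<\operatorname{Re}z\le\pi/2$ into the right half-plane. It sends the right edge of the strip onto $[3r,\infty)$. Hadamard's three-lines theorem, applied to $h(3r\sin z)$, gives
$$\frac18\le\Big\{\sup_{x\ge3r}|h(x)|\Big\}^{\varpi},\qquad \varpi=\frac2\pi\arcsin\frac{x_*}{3r}\ge\frac{2e^{-5}}{3\pi r}.$$
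Since $|\rho_\infty|\ge|h|$ on $(0,\infty)$, there is an absolute constant $c_1>0$ such that
$$\sup_{x>0}x^r|\rho_\infty(x)|\ge(3r)^r\,8^{-1/\varpi}\ge(c_1r)^r.$$

*Step 4: the risk.* By Lemma S.2, every $x>0$ is a limit of points $\nu_j/\ell$. Equations (11) and (13) therefore bound the lower limit of the worst-case risk, divided by $P_n$, from below by
$$\frac p{p+2r}(c_1r\chi)^{2r}+p\,\chi^{-p}.$$
If $c_1r\chi\le e$, the second term is at least $p(c_1r/e)^p$. Otherwise, the first term is at least $pe^{2r}/(1+2r)$. Both are at least $c_\alpha r^p$ for a suitable $c_\alpha>0$. ∎

*Proof of Theorem 3.5(b), upper bound.* Let $n_0=\lfloor n/2\rfloor$. Use the fixed step $r/(\lambda n_0)$, which tends to zero, and average the iterates with $i>n_0$. For large $n$,
$$0\le\rho(x)\le e^{-rx/\lambda},\qquad 0\le g_i(x)\le\frac{12}{\lambda/r+x}.$$
The squared bias is thus at most $M^2\lambda^{2r}\le P_n$. By Lemma S.2(a),
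$$\limsup_n v_n^2/A_n\le144\,r^pI\{(1+x)^{-1}\}.$$
As in (8), $\mathbb E\|Z_n\|_\Sigma^2=o(A_n)$ uniformly on $\Theta$, which is bounded in $\mathcal H$. By (11), $\lim A_n/P_n\le p(2p+1)$, and Lemma S.3 completes the proof. ∎

### S.4 Proof of Theorem 3.6

First fix $Q$. All bounds below are uniform over $\Theta$, and $\Delta_i$ refers to the first run. Put $n_1=m+N$ and
$$\rho_Q(x)=Q\{(1-\gamma x)^m\},\qquad G(x)=\frac{1-\rho_Q(x)}x=\gamma\sum_lc_l\sum_{k<lm}(1-\gamma x)^k.$$
Since $\gamma\to0$ and $Q(0)=0$,
$$|\rho_Q(x)|\lesssim e^{-x/\lambda}\le\frac\lambda{\lambda+x},\qquad |G(x)|\lesssim\frac1{\lambda+x}.\tag{16}$$

*Step 1: the pilot.* We have
$$\sum_{i\le m}\gamma_i^2\le T^2\delta\lesssim\frac{(\log n)^4}{n\lambda}\to0.$$
Hence all steps tend to zero, and Lemma S.1(b) gives $\mathbb E\|\Delta_i\|^2\lesssim1$ for $i\le n_1$. Write
$$\Delta_m=-\Pi_m(\Sigma)\beta_0+V,\qquad V=\sum_{i\le m}k_i(\Sigma)(\xi_i+\zeta_i),\qquad k_i(x)=\gamma_i\prod_{l=i+1}^m(1-\gamma_lx).$$
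Let $T_i=\sum_{l=i+1}^m\gamma_l=T\{(1-\delta)^i-(1-\delta)^m\}$. Since $(1-\delta)^m\le1/n$ and $T\le n$, for large $n$ we have $T_0\ge T/2$ and $\gamma_i\le2\delta(T_i+1)$. Consequently,
$$0\le xk_i(x)\le2\delta(T_i+1)\,xe^{-xT_i}\lesssim\delta.$$
Also $\sum_ixk_i(x)\le1$, so $\sum_ix^2k_i(x)^2\lesssim\delta$. Lemma S.1(a) now gives
$$\mathbb E\|\Sigma\Delta_m\|^2\lesssim T^{-2}+\delta\lesssim\frac\lambda{(\log n)^2}.\tag{17}$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\Delta_m\|_\Sigma^2\to0$. Finally, (16) and Lemma S.1(c) give
$$\mathbb E\|\rho_Q(\Sigma)V\|_\Sigma^2\lesssim\lambda^{2-p}T^2\delta\lesssim A_n\lambda(\log n)^4=o(A_n).\tag{18}$$

*Step 2: the middle block.* Let $\bar\xi'$ be the average of $\xi_i$ over $m<i\le n_1$. With sums over the same range,
$$d_{n_1}=\bar\xi'-\Sigma\Delta_m+E_1+E_2,$$
where
$$E_1=\frac1N\sum_i(\Sigma-C_i)\Delta_m,\qquad E_2=\frac1N\sum_iC_i(\Delta_m-\Delta_{i-1}).$$
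Conditioning on the pilot and using Lemma S.1, we obtain $\mathbb E\|E_1\|^2\lesssim n^{-1}$ and
$$\mathbb E\|G(\Sigma)E_1\|_\Sigma^2\lesssim A_n\,\mathbb E\|\Delta_m\|_\Sigma^2=o(A_n).$$
Each increment of $\Delta_i$ in this block has root mean square $\lesssim N^{-2}$. By Minkowski's inequality and Lemma S.1(a), $\mathbb E\|E_2\|^2\lesssim n^{-2}$. Since $xG(x)^2\lesssim\lambda^{-1}$,
$$\mathbb E\|G(\Sigma)E_2\|_\Sigma^2\lesssim(n^2\lambda)^{-1}=o(A_n).$$
Moreover,
$$\mathbb E\|G(\Sigma)(\bar\xi'-\bar\xi)\|_\Sigma^2=(N^{-1}-n^{-1})\|G\|_{\mathfrak m}^2=o(A_n).$$
By (17) and the bounds on $E_1$ and $E_2$, we also have $\mathbb E\|d_{n_1}\|^2\lesssim\lambda/(\log n)^2$.

*Step 3: the last block.* For $i>n_1$, the responses cancel, and $d_i=d_{i-1}-\gamma C_id_{i-1}$. The second term in (5) therefore equals $G(\Sigma)d_{n_1}+E_3$, where
$$E_3=\gamma\sum_{j=1}^{Jm-1}G_j(\Sigma)(\Sigma-C_{n_1+j})\,d_{n_1+j-1},\qquad G_j(x)=\gamma\sum_lc_l\sum_{k=0}^{lm-1-j}(1-\gamma x)^k.$$
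Empty sums are zero. The summands of $E_3$ are martingale differences, and $|G_j(x)|\lesssim(\lambda+x)^{-1}$. Apply Lemma S.1(c), and then Lemma S.1(b) with zero noise and initial value $d_{n_1}$. This gives
$$\mathbb E\|E_3\|_\Sigma^2\lesssim\gamma^2\lambda^{-p}\sum_j\mathbb E\|d_{n_1+j-1}\|_\Sigma^2\le\gamma\lambda^{-p}\,\mathbb E\|d_{n_1}\|^2\lesssim\frac{A_n}{\log n}.$$
Combining this with (18) and Step 2, we obtain
$$\beta_n^\dagger-\beta_0=-\rho_Q(\Sigma)\Pi_m(\Sigma)\beta_0+G(\Sigma)\bar\xi+E,\qquad \sup_\Theta\mathbb E\|E\|_\Sigma^2=o(P_n).\tag{19}$$
The first two terms are symmetric in the sample, so $\sup_\Theta O_n=o(P_n)$. Since $0\le\Pi_m\le1$ and $\Lambda_n(G)\lesssim P_n$, the worst-case risk is at most $\Lambda_n(G)+o(P_n)$.

*Step 4: the choice of $Q$.* By (11), (16) and Lemma S.2(a),
$$\limsup_n\frac{\Lambda_n(G)}{P_n}\le\frac p{p+2r}\sup_{x>0}x^{2r}Q(e^{-x})^2+\frac{p(p+r)}r\,I\Big\{\frac{1-Q(e^{-x})}x\Big\}.\tag{20}$$
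The right side equals one if $Q(e^{-x})$ is replaced by $\min(1,x^{-r})$.

For $B>1$, let $\rho_B$ be $\min(1,x^{-r})$ multiplied by a continuous cutoff with values in $[0,1]$, equal to one on $[0,B]$ and to zero on $[2B,\infty)$. The function
$$y\longmapsto\frac{\rho_B(-\log y)-y}{y(1-y)}$$
extends continuously to $[0,1]$. Approximate it uniformly within $\epsilon'$ by a polynomial $\widetilde Q$, and set $Q(y)=y+y(1-y)\widetilde Q(y)$. Then $Q(0)=0$, $Q(1)=1$ and
$$|Q(e^{-x})-\rho_B(x)|\le\epsilon'e^{-x}(1-e^{-x}).$$
Taking $B$ large and $\epsilon'$ small makes the right side of (20) at most $1+\epsilon$. A diagonal argument over $\epsilon=1,1/2,1/3,\dots$ gives the sequence $Q_n$. ∎
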